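# Who Gets the Scoop? When Fake News Laws Harm the Voter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candidates choose their platforms before they know which media outlet will break the decisive story. I add this uncertainty to Vaccari's (2023b) model of elections with costly misreporting, keeping its uniform prior, quadratic losses, fixed political gains, and sender-preferred communication. With one outlet, higher misreporting costs never harm the voter. With several, this conclusion can be reversed. If biases average to zero but are not symmetrically distributed, a law that treats equally motivated outlets alike gives the voter her first best when it is lax, and strictly less at every stringency above a threshold. Measuring welfare in the voter's worst equilibrium, I show that scaling up a law is harmless for all scoop probabilities if and only if all outlets lean the same way, or each outlet's cost relative to its gains is inversely proportional to its squared bias. When costs cannot exceed $K$ and outlets lean both ways, maximal costs generically leave a loss of order $K^{-1/2}$, whereas selective leniency achieves $O(1/K)$.

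**JEL codes:** D72, D82, D83, L51.

**Keywords:** fake news, misreporting, media pluralism, electoral competition, regulation.

## 1 Introduction

Laws against false campaign statements are usually written without regard to who makes them. Section 106 of the United Kingdom's Representation of the People Act 1983, for example, draws no distinction between a centrist daily and a fringe publisher. Either of them might come into sole possession of a story that decides an election.

Such scoops motivate the analysis of Vaccari (2023b). An outlet with an exclusive story is a monopolist, however many rivals it has, and candidates court it by distorting their policies. He shows that when the outlet's political gains are fixed, raising its misreporting costs never harms the voter.

Platforms, however, are written before the story breaks. At that time the candidates do not know which outlet the monopolist will be, and pleasing one may mean displeasing another. This paper asks whether fake news laws remain harmless when nobody knows who will get the scoop and, if they do not, which laws are.

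I make one substantive change to Vaccari's model: the informed outlet is drawn at random after the platforms are announced. Outlets never report against each other. Quality is still uniformly distributed, losses are quadratic, gains are fixed, and communication follows the sender-preferred equilibrium. Where the challenger is indifferent, I evaluate welfare at the choice that is worst for the voter. There are three main results.

First, regulation can destroy a first-best outcome. Under a lax law, both candidates offer the bliss policy of the average outlet. If biases average to zero, the voter gets her favorite policy and the truth about the candidates. Unless the opposing outlets offset each other exactly under the given law, every stringency above an explicit threshold leaves her strictly worse off, although the loss vanishes in the limit. Her welfare drops discontinuously at the threshold, and the drop survives perturbations of the scoop probabilities (Proposition 4).

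Second, I characterize the laws that cannot backfire. Scaling up all costs is harmless for all scoop probabilities in exactly two cases. Either all outlets lean the same way, or costs relative to gains are inversely proportional to squared bias (Proposition 5). Among opposed outlets with equal gains, an outlet that is half as biased must be punished four times as hard.

Third, maximal penalties can be far from optimal. Suppose that no cost can exceed $K$. If all outlets lean the same way, imposing $K$ on everyone is optimal and leaves a loss of order $K^{-1/2}$. If they lean both ways, that law generically still leaves a loss of this order. A regulator who knows the scoop probabilities can instead reach order $1/K$ by sparing some outlets. This is the best possible order unless biases average to zero, in which case the loss can be eliminated (Proposition 6).

The intuition is as follows. When a candidate moves toward an outlet, the outlet wants to mislead the voter in proportion to its bias. Misreporting costs cap how far it can do so. An extreme outlet reaches a common cap sooner than a moderate one, so a law that treats them alike restrains the extremist first. If the extremist was the counterweight to a larger moderate outlet on the other side, pandering to the moderate becomes profitable. Inverse-square costs make all outlets reach their caps together.

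Section 2 reviews earlier work. Sections 3 and 4 set up and solve the model, and Section 5 contains the welfare results. Section 6 treats extensions and limitations, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Literature

This paper belongs to the literature on how endorsements shape platforms, which includes Grossman and Helpman (1999), Chakraborty and Ghosh (2016), and Chakraborty, Ghosh, and Roy (2020). The idea that candidates pander to an outlet informed about their character is due to Chakraborty and Ghosh. Convergence to a weighted mean of bliss points, which I obtain under lax laws, is familiar from probabilistic voting (Hinich, 1977; Lindbeck and Weibull, 1987).

The closest paper is Vaccari (2023b), which brings lying costs (Kartik, 2009; Hodler, Loertscher, and Rohner, 2014) into this setting. I take from it the model and the solution of the communication subgame. Its finding that higher costs never harm the voter is the one-outlet case of Proposition 5.

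Vaccari (2023a) and Sanesi and Vaccari (2026) study opposed senders who bear lying costs and report on the same state, with the receiver's alternatives fixed. The latter find that a second source helps the receiver when its misreporting costs are high enough. Kartik, Lee, and Suen (2026) show how message costs make the disclosures of different senders strategic substitutes or complements. Cao and Sun (2026) balance opposed advocates before a naive receiver by allocating exposure. In my model only one outlet ever speaks, and outlets offset each other solely through the candidates' choice of platforms.

That limits on political influence can have perverse effects is known from Che and Gale (1998), where a cap on lobbying can raise total spending. The mechanism here is different, and it leads to a characterization of the limits that are safe. The challenger's payoff below resembles a piecewise linear difference-form contest (Che and Gale, 2000), and Proposition 3 uses an elementary variation-diminishing argument of the kind developed in Karlin (1968).

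## 3 The Model

There are a voter, an incumbent, a challenger, and outlets $j=1,\dots,n$. The voter's bliss policy is $0$. Outlet $j$ has bliss policy $d_j\neq0$, which I call its bias. Let $d=\max_j|d_j|$.

The incumbent publicly commits to a policy $y\in[-d,d]$, and the challenger then commits to $x\in[-d,d]$. Next, outlet $j$ gets the scoop with probability $\pi_j>0$, where $\sum_j\pi_j=1$. That outlet alone observes a state $\theta$ and publishes a report $r\in\mathbb R$. The voter sees the platforms, the report, and its source, and elects one candidate.

**The State.** The incumbent's relative quality $\theta$ is uniform on $[-\phi,\phi]$ and independent of who gets the scoop. I assume $\phi>4d^2$, so that news is influential after any pair of platforms.

**Payoffs.** Candidates maximize their probability of winning. The voter gets $\theta-y^2$ from the incumbent and $-x^2$ from the challenger; the unit weight on policy is a choice of units. Define

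$$\tau_v=y^2-x^2,\qquad \tau_j=(y-d_j)^2-(x-d_j)^2=\tau_v+2d_j(x-y).$$

The voter prefers the incumbent when $\theta>\tau_v$, and outlet $j$ does so when $\theta>\tau_j$. The informed outlet gains $\xi_j>0$ if its preferred candidate wins, and it pays $k_j(r-\theta)^2$.

**Laws.** A law is a vector of positive costs $(k_1,\dots,k_n)$. I write $k_j=kw_j$, and call $w$ the *schedule* and $k$ the *stringency*. A schedule is *uniform* if $w_j/\xi_j$ is the same for all outlets, as when outlets with equal gains face equal costs. It is *inverse-square* if $w_jd_j^2/\xi_j$ is the same for all outlets.

**Markets.** The mean bias is $m=\sum_j\pi_jd_j$. The market is *balanced* if $m=0$. It is *one-sided* if all biases have the same sign, and *two-sided* otherwise.

**Strategies and Equilibrium.** In each communication subgame, play follows the sender-preferred equilibrium of Vaccari (2023b), restated in Section 4.1. An equilibrium is a subgame-perfect choice of platforms given this continuation. With complete information the voter would get $\phi/4$, which I call her first best. Her *loss* is the shortfall from this level, and $L^*(k)$ is her largest equilibrium loss. With one outlet, this convention agrees with Vaccari's tie-breaking rule.

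## 4 Equilibrium

### 4.1 The Communication Subgame

Write $[z]_a=\max\{-a,\min\{z,a\}\}$, and let

$$s_j=\tfrac12\sqrt{\xi_j/k_j},\qquad c_j=[\tau_j-\tau_v]_{s_j}.$$

Vaccari (2023b; Lemma 1 in the arXiv version) shows that the sender-preferred equilibrium has the following form. The outlet reports $\tau_v-c_j$ whenever $|\theta-\tau_v|<|c_j|$, and reports truthfully otherwise. The pooled report leaves the voter indifferent, and she then elects the outlet's favorite. Hence, up to a null set of states, the challenger wins if and only if $\theta<\tau_v+c_j$.

Outlet $j$ therefore always gets its way as long as the distance between the platforms is at most

$$\eta_j=\frac{s_j}{2|d_j|}=\frac{e_j}{\sqrt k},\qquad\text{where } e_j=\frac{\sqrt{\xi_j/w_j}}{4|d_j|}.$$

I call $\eta_j$ the outlet's *radius*. Under a uniform schedule, more extreme outlets have smaller radii. All radii coincide exactly when the schedule is inverse-square.

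**Lemma 1.** *Given platforms $(x,y)$, the challenger wins with probability $\frac12+\frac{V(x,y)}{2\phi}$, where*

$$V(x,y)=y^2-x^2+\psi(x-y),\qquad \psi(\delta)=2\sum_j\pi_jd_j[\delta]_{\eta_j}.\tag{1}$$

*The voter's loss is*

$$L(x,y)=\frac{x^2+y^2}{2}-\frac{(x^2-y^2)^2}{4\phi}+R(|x-y|),\tag{2}$$

*where $R(\delta)=\phi^{-1}\sum_j\pi_jd_j^2\min\{\delta,\eta_j\}^2$. Moreover,*

$$\tfrac15(x-y)^2\le\tfrac7{16}(x^2+y^2)\le L(x,y)\le x^2+y^2.\tag{3}$$

The term $\psi(\delta)$ is the expected media support that the challenger obtains by stepping $\delta$ away from the incumbent. For small steps it equals $2m\delta$. As the step grows, outlets stop responding one after another, in the order of their radii.

### 4.2 The Policy-making Stage

Fix a schedule. Let $\underline e=\min_je_j$ and $\bar e=\max_je_j$, and let

$$\Psi(u)=2\sum_j\pi_jd_j[u]_{e_j}$$

be the function $\psi$ at $k=1$. The *net weight* at $e$ is $\sum_{j:e_j=e}\pi_jd_j$. The market is *mirrored* under the schedule if every net weight is zero, or equivalently if $\Psi\equiv0$. Under a uniform schedule, this means that the distribution of biases is symmetric around the voter.

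Define $k^*\in(0,\infty]$ by

$$\frac1{\sqrt{k^*}}=\sup_{u>0}\frac{|\Psi(u)-2mu|}{u^2}.\tag{4}$$

**Proposition 1.** *An equilibrium exists.*

*(i) The incumbent's policy $y^*(k)$ is the same in all equilibria. It is the only policy $y$ to which the challenger has both a best reply $x\ge y$ and a best reply $x\le y$.*

*(ii) If $k<k^*$, both candidates propose $m$. If $k>k^*$, their proposals differ in every equilibrium.*

*(iii) The incumbent wins with probability $1/2$ if $k\le k^*$, and with lower probability otherwise. The threshold $k^*$ is finite if and only if the market is not mirrored.*

With one outlet, (4) gives $k^*=\xi_1/(4w_1d^4)$, which is Vaccari's convergence threshold.

Under lax laws, then, only the mean bias matters. Under strict laws, what matters is the most support that a step in each direction can buy. Let

$$\kappa_+=\max_{u\ge0}\Psi(u),\qquad\kappa_-=\max_{u\ge0}\,(-\Psi(u)),\qquad\rho=\Psi(\bar e).$$

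**Proposition 2.** *(i) If $\kappa_+>\kappa_-$, then $y^*(k)>0$ for all large $k$, and*

$$\lim_{k\to\infty}\sqrt k\,y^*(k)^2=\lim_{k\to\infty}\sqrt k\,L^*(k)=\kappa_++\rho>0.$$

*If $\kappa_->\kappa_+$, the same holds with $y^*(k)<0$ and limit $\kappa_--\rho$.*

*(ii) If $\kappa_+=\kappa_-$, then $L^*(k)\le5\bar e^2/(4k)$ for every $k$.*

**Corollary 1.** *Under a uniform schedule, if the outlets on one side get the scoop with probability at least $2/3$, then the incumbent leans to that side for all large $k$, whatever the sizes of the biases. No smaller probability guarantees this.*

A small group of extremists can thus determine the direction of policy under a lax law, and lose it to a barely biased majority under a strict one. Between these limits, policy can change sides repeatedly. Say that the incumbent *switches sides $N$ times* if $y^*$ is nonzero and alternates in sign along some $N+1$ increasing stringencies.

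**Proposition 3.** *List the nonzero net weights in order of radius. The incumbent switches sides at most as many times as this list changes sign. For every $n$, there is a market with $n$ outlets and a uniform schedule in which she switches sides $n-1$ times.*

## 5 Welfare and Regulation

### 5.1 The Voter's Welfare

With one outlet, convergence under a lax law is the voter's worst outcome. With several, it can be her best.

**Proposition 4.** *Suppose that the market is not mirrored under the schedule. Then*

$$L^*(k)=m^2\ \text{ for }k<k^*,\qquad L^*(k)\ge\frac{\underline e^2}{5k}\ \text{ for }k>k^*.$$

*(i) If the market is balanced, the voter obtains her first best for every $k<k^*$. For every $k>k^*$, she obtains strictly less in every equilibrium.*

*(ii) If $5m^2<\underline e^2/k^*$, then $L^*$ jumps upward as $k$ crosses $k^*$. This inequality defines an open set of scoop probabilities that contains every balanced market that is not mirrored.*

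The jump occurs because a challenger who strictly gains from diverging has best replies on both sides of the incumbent. At least one of them must be far enough away to exhaust some outlet's radius.

**Example.** A moderate outlet with bias $1$ gets the scoop with probability $2/3$. Otherwise it goes to an extreme outlet with bias $-2$. Let $\xi_j=w_j=1$. The market is balanced, $e=(1/4,1/8)$, and $k^*=9/64$. For $k<9/64$, both candidates propose $0$ and no outlet ever lies.

Now raise $k$ to $4/9$. Then $\psi$ is zero on $[0,3/16]$, rises linearly to $1/4$ at $3/8$, and is constant afterwards. The best replies to $y=1/8$ are $x=0$ and $x=1/2$, so $y^*=1/8$ by Proposition 1. The stricter law has created both policy distortion and misreporting.

Exact balance is not needed. If the extremist gets the scoop with probability $p$, evaluating (4) at $u=1/4$ gives $\underline e^2/k^*\ge p^2$. Since $m=1-3p$, the loss jumps for every $p\in[0.30,0.39]$.

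### 5.2 The Design of Misreporting Costs

A regulator may know the outlets' leanings without knowing their chances of a scoop. This motivates the following notion.

**Definition 1.** Given the outlets' biases and gains, a schedule is *safe* if $L^*(k)$ is nonincreasing in $k$ for every vector of scoop probabilities.

**Proposition 5.** *(i) In a one-sided market every schedule is safe. More strongly, $L^*$ is nonincreasing in each $k_j$ separately.*

*(ii) In a two-sided market a schedule is safe if and only if it is inverse-square, that is,*

$$k_j\ \propto\ \frac{\xi_j}{d_j^2}.$$

In particular, a uniform schedule is unsafe whenever two outlets lie on opposite sides of the voter at different distances.

Under an inverse-square schedule all outlets share a radius $\eta$, and $\psi(\delta)=2m[\delta]_\eta$. The candidates behave as if they faced one outlet with bias $m$, and tightening the law weakens that outlet without moving it. Under any other schedule, there is a range of steps over which one outlet responds and an opposed outlet no longer does. For suitable scoop probabilities, this breaks a balance that had protected the voter.

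Next, let the regulator know the scoop probabilities and choose any law with $k_j\le K$ for all $j$. The ceiling may reflect limited liability or protections of speech. Let $\Lambda(K)$ be the infimum of $L^*$ over these laws, and call $k_1=\dots=k_n=K$ the *maximal law*.

**Proposition 6.** *(i) In a one-sided market the maximal law is optimal, and $\sqrt K\,\Lambda(K)\to\sum_j\pi_j\sqrt{\xi_j}$ as $K\to\infty$.*

*(ii) In a balanced market $\Lambda(K)=0$ for every $K>0$, and every feasible inverse-square law attains it.*

*(iii) In a two-sided market with $m\ne0$, there are constants $c,C>0$, depending on the market, such that $c/K\le\Lambda(K)\le C/K$ for all $K\ge1$.*

*(iv) For all scoop probabilities outside finitely many hyperplanes, $\sqrt K$ times the loss under the maximal law has a positive limit.*

The law behind the upper bound in (iii) is explicit. Suppose $m>0$, and let

$$\mu_+=\sum_{d_j>0}\pi_jd_j,\qquad\mu_-=\sum_{d_j<0}\pi_j|d_j|.$$

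Give all outlets on the right a common radius $\eta$, and give all outlets on the left the larger radius

$$\lambda\eta,\qquad\lambda=\frac{2\mu_+}{\mu_-}-1>1.\tag{5}$$

The weaker side keeps just enough room to lie that its support is worth as much as that of the stronger side. A challenger can then collect the largest available support while moving toward the voter. The incumbent can limit the resulting damage only by staying close to the voter herself.

### 5.3 Endogenous Regulation

Vaccari shows that an incumbent who picks the stringency chooses a lax law to remove the challenger's advantage, and thereby minimizes the voter's welfare. A challenger chooses better. Here the candidates' motives are the same, but the ranking can be reversed.

**Corollary 2.** *Fix a schedule and a balanced market that is not mirrored. Every $k<k^*$ is optimal for both the incumbent and the voter. The challenger strictly prefers every $k>k^*$ to these stringencies, and every such choice strictly harms the voter.*

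## 6 Discussion and Extensions

**Simultaneous Policy-making.** The reversal in Proposition 4(i) does not depend on the order of moves. It holds with the same threshold when platforms are chosen simultaneously, allowing for mixed strategies (Proposition B.1).

**Several Issues.** Inverse-square costs work because all biases lie on one line. Suppose instead that policy has two or more dimensions, the market is balanced, and some outlet's bias is collinear with no other's. Then, under every schedule, sufficiently strict laws are worse for the voter than sufficiently lax ones (Proposition B.2). Three outlets at the corners of a triangle around the voter are enough.

**Limitations.** I hold the sender-preferred selection fixed, and I do not treat other priors or policy-dependent gains. The monotonicity in Proposition 5 and the jump in Proposition 4(ii) concern the voter's worst equilibrium. An unsafe schedule may still be harmless for particular scoop probabilities. Proposition 6(iii) identifies the order of the optimal loss, but not its constant. Finally, biases are exogenous and observed. If outlets could choose them, an inverse-square law might encourage extremism.

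## 7 Conclusion

An outlet with a scoop has no competitor when it publishes. Its rivals still discipline policy, because any of them might have had the story instead. In the model studied here, a law that treats all outlets alike can undo this discipline by restraining some of them before others.

The appropriate regulation therefore depends on the shape of the market. When all outlets lean one way, higher costs never hurt and maximal costs are optimal. When they lean both ways, only inverse-square schedules can be tightened safely without knowledge of the scoop probabilities. A regulator who has that knowledge and faces a high ceiling generically does better by leaving some outlets below it.

## A Appendix

Throughout, $\sigma=k^{-1/2}$, so that $\eta_j=\sigma e_j$ and $\psi(\sigma u)=\sigma\Psi(u)$. The function $\Psi$ is odd, piecewise linear, equal to $2mu$ on $[-\underline e,\underline e]$, and constant on $[\bar e,\infty)$.

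### A.1 The Communication Subgame

**Proof of Lemma 1.** Let $a\ge b$ be the numbers $|x|$ and $|y|$ in decreasing order. Then

$$|\tau_v|+|c_j|\le a^2-b^2+2d(a+b)\le4d^2<\phi,$$

because the middle expression increases in both $a$ and $b$ on $[0,d]$. The pooling interval therefore lies inside the state space. Since $c_j=2d_j[x-y]_{\eta_j}$, averaging the winning probabilities $(\phi+\tau_v+c_j)/(2\phi)$ gives (1).

With cutoff $t=\tau_v+c_j$, the voter's expected utility is

$$-x^2\frac{\phi+t}{2\phi}-y^2\frac{\phi-t}{2\phi}+\frac{\phi^2-t^2}{4\phi}=\frac\phi4-\frac{x^2+y^2}2+\frac{\tau_v^2-c_j^2}{4\phi}.$$

Averaging over $j$ gives (2). The bounds (3) follow from $\phi>4d^2$ together with $(x^2-y^2)^2\le d^2(x^2+y^2)$, $0\le R(\delta)\le\delta^2/4$, and $(x-y)^2\le2(x^2+y^2)$. ∎

### A.2 The Policy-making Stage

Extend $V$ to $\mathbb R^2$ by (1), and define

$$B(y)=\max_{x\in\mathbb R}V(x,y)=\max_{\delta\in\mathbb R}\{\psi(\delta)-\delta^2-2y\delta\}.\tag{6}$$

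Let $\Delta(y)$ be the set of maximizing steps $\delta$. It is nonempty and compact because $\psi$ is continuous and bounded. Since $\psi$ is $2d$-Lipschitz, $V(\cdot,y)$ strictly increases on $(-\infty,-d]$ and strictly decreases on $[d,\infty)$. All maximizers $x$ are therefore feasible. The incumbent minimizes $B$.

**Proof of Proposition 1.** (i) The function $B$ is nonnegative, since $\delta=0$ is available. It is convex, as a maximum of affine functions. It has a minimizer on $\mathbb R$, since $B(y)\ge V(0,y)\ge y^2-\max|\psi|$.

By Danskin's envelope theorem, the right and left derivatives of $B$ are $-2\min\Delta(y)$ and $-2\max\Delta(y)$. Thus $y$ minimizes $B$ if and only if $\min\Delta(y)\le0\le\max\Delta(y)$. Such a $y$ lies between two best replies, so it is feasible and an equilibrium exists.

If $B(y)=0$, then $\delta=0$ is optimal, and its first-order condition gives

$$B(y)=0\ \Longrightarrow\ y=m.\tag{7}$$

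Suppose that $y<y'$ both minimize $B$, and take $\delta\in\Delta(y')$ with $\delta\ge0$. By (6), $B(y)\ge B(y')+2(y'-y)\delta$, so $\delta=0$. Then $B(y)=B(y')=0$, which contradicts (7).

(ii) and (iii) The supremum in (4) is finite, because its numerator vanishes near zero and grows at most linearly. We have

$$V(m+\sigma u,m)=\sigma\big(\Psi(u)-2mu-\sigma u^2\big).$$

Since $\Psi(u)-2mu$ is odd, $B(m)=0$ if and only if $k\le k^*$. If $k<k^*$, the expression is negative for all $u\neq0$, so $y^*=m$ and the only best reply is $m$. If $k>k^*$, then (7) gives $\min B>0$. The challenger then never imitates and wins with probability above $1/2$. Finally, $k^*=\infty$ if and only if $\Psi$ is linear. As $\Psi$ is bounded, this means $\Psi\equiv0$. ∎

**Lemma A.1.** *We have $y^*>0$ if and only if all elements of $\Delta(0)$ are positive, and $y^*<0$ if and only if all are negative.*

*Proof.* If $y^*\ne0$ and $\delta\in\Delta(0)$, then $B(0)>B(y^*)\ge B(0)-2y^*\delta$, so $y^*\delta>0$. If $y^*=0$, then $\Delta(0)$ contains a nonnegative and a nonpositive element by Proposition 1(i). ∎

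**Proof of Proposition 2.** (i) By symmetry, assume $\kappa_+>\kappa_-$. Since $\rho\ge-\kappa_-$, we have $\kappa_++\rho>0$. Against the policy $0$, some positive step yields at least $\sigma\kappa_+-\sigma^2\bar e^2$, while nonpositive steps yield at most $\sigma\kappa_-$. By Lemma A.1, $y=y^*$ is positive for small $\sigma$.

There is a best reply $x\ge y$, so $B(y)\le\sigma\kappa_+$. Every such reply satisfies $x\le y+\sigma\bar e$, because $\psi$ is constant for larger steps. The reply $0$ yields at least $y^2-\sigma\kappa_+$, so $y^2\le2\sigma\kappa_+$. A step in $[0,\sigma\bar e]$ that maximizes $\psi$ yields at least $\sigma\kappa_+-2y\sigma\bar e-\sigma^2\bar e^2$. Hence $B(y)=\sigma\kappa_++o(\sigma)$.

A step in $[-\sigma\bar e,0]$ yields at most $\sigma\kappa_-+2y\sigma\bar e$, which is below $B(y)$ for small $\sigma$. A best reply $x\le y$, which exists, must therefore lie in the open region $x<y-\sigma\bar e$. There $V=y^2-x^2-\sigma\rho$, so $x=0$ and

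$$y^2=B(y)+\sigma\rho=\sigma(\kappa_++\rho)+o(\sigma).$$

At both kinds of best reply, the last two terms of (2) are $O(\sigma^2)$. The loss is thus $y^2+o(\sigma)$ at best replies above $y$, and $y^2/2+o(\sigma)$ at $x=0$. The former is larger, which proves (i).

(ii) If $\kappa_+=\kappa_-=0$, then $\psi\equiv0$ and $x=y=0$. Otherwise, assume by symmetry that $y=y^*\ge0$. Choose $t\in(0,\bar e]$ with $\Psi(t)=-\kappa_-$. The step $-\sigma t$ maximizes $\psi$ over $\mathbb R$, so every best reply satisfies $x^2\le(y-\sigma t)^2$. Applying this to a best reply $x\ge y$ gives $y\le\sigma t/2$. Hence every best reply has $|x|\le\sigma t$, and (3) gives $L^*\le\frac54\sigma^2\bar e^2$. ∎

**Proof of Corollary 1.** Under a uniform schedule, $2|d_j|e_j$ equals a constant $a$. Let $p$ be the probability of a positive bias, so that $\rho=a(2p-1)$. If $p=1$, then $\kappa_-=0<\kappa_+$. If $2/3\le p<1$, then

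$$\kappa_-<a(1-p)\le\rho\le\kappa_+,$$

where the first inequality holds because the outlets on the right add a positive amount to $\Psi(u)$ for every $u>0$. Proposition 2(i) applies.

If $0<p<2/3$, take two outlets with biases $\varepsilon$ and $-1$. For small $\varepsilon$,

$$\kappa_-\ge a(1-p-p\varepsilon)>a\max\{2p-1,0\}=\kappa_+,$$

so the incumbent eventually leans left. ∎

**Proof of Proposition 3.** The steps in $\Delta(0)$ are $\sigma u$, where $u$ maximizes $\Psi(u)-\sigma u^2$. By oddness, $t=|u|$ then maximizes

$$|\Psi(t)|-\sigma t^2\quad\text{over }t\ge0.\tag{8}$$

If $u\ne0$, then $\Psi(u)\ge\sigma u^2>0$, so $\Psi(t)$ has the sign of $u$. If $t$ and $t'$ maximize (8) at $\sigma>\sigma'$, adding the two optimality inequalities gives $t\le t'$.

Suppose that the incumbent switches sides $N$ times. By Lemma A.1 there are $0<t_0<\dots<t_N$ at which $\Psi$ alternates in sign. Put $t_{-1}=0$. Each increment $\Psi(t_l)-\Psi(t_{l-1})$ has the sign of $\Psi(t_l)$, so $\Psi'$ has that sign at some $z_l\in(t_{l-1},t_l)$ distinct from all $e_j$.

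Now $\Psi'(z)=2\sum_{e_j>z}\pi_jd_j$. Choose $z_{N+1}>\bar e$, where $\Psi'=0$. Then $\Psi'(z_l)-\Psi'(z_{l+1})$ also has the sign of $\Psi(t_l)$, and so does some net weight in $(z_l,z_{l+1})$. This gives $N+1$ net weights of alternating sign.

For the second claim, take $\xi_j=w_j=1$, $d_j=(-\varepsilon)^{j-1}$, and $\pi_j=(2j-1)/n^2$. Then $e_{j+1}=e_j/\varepsilon$, and for $t\ge0$,

$$G(t):=2n^2\Psi(t)=\sum_j(-1)^{j-1}(2j-1)\min\{t/e_j,1\}.$$

We have $|G|\le n^2$, and $G=(-1)^{i-1}i+O(\sqrt\varepsilon)$ uniformly on $[e_i,e_i/\sqrt\varepsilon]$.

At $\sigma_i=\varepsilon/(2e_i^2)$, the objective (8) is proportional to $|G(t)|-\varepsilon n^2(t/e_i)^2$. This equals $i+O(\sqrt\varepsilon)$ at $e_i$ and is negative beyond $e_i/\sqrt\varepsilon$. On $[0,e_i]$, $G$ interpolates linearly between its values at $0,e_1,\dots,e_i$, so there $(-1)^iG\le i-1+O(\sqrt\varepsilon)$. For small $\varepsilon$, $G$ therefore has sign $(-1)^{i-1}$ at every maximizer, and by Lemma A.1 so does $y^*$. Since $\sigma_1>\dots>\sigma_n$, there are $n-1$ switches. ∎

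### A.3 Voter's Welfare

**Proof of Proposition 4.** For $k<k^*$, Proposition 1 gives $L^*=L(m,m)=m^2$. For $k>k^*$, every equilibrium has $x\ne y$, and hence a positive loss by (3). This proves (i).

Moreover, for $k>k^*$ the set $\Delta(y^*)$ contains a positive and a negative step. The objective in (6) is strictly concave on $[-\sigma\underline e,\sigma\underline e]$, so at least one of these steps lies outside that interval. By (3), $L^*\ge\sigma^2\underline e^2/5$, which gives the jump in (ii).

The right side of (4), as a function of $\pi\in\mathbb R^n$, is an everywhere finite supremum of absolute values of linear functions. It is therefore a seminorm, and hence continuous. The strict inequality in (ii) thus defines an open set. It holds whenever $m=0$ and $k^*<\infty$. ∎

**Lemma A.2.** *Consider two laws with radii $\eta_j\le\eta_j'$ for all $j$. Suppose that there are $\nu_j\ge0$ such that $\psi(\delta)$ equals $2\sum_j\nu_j[\delta]_{\eta_j}$ under the first law and $2\sum_j\nu_j[\delta]_{\eta'_j}$ under the second. Then $L^*$ is weakly lower under the first.*

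*Proof.* **Step 1: the incumbent's policy is nonnegative and weakly increases with the radii.** Let $U(y)$ and $P(y)$ be the maxima in (6) over $\delta\ge0$ and $\delta\le0$. The difference $U-P$ is nonincreasing in $y$, and by Proposition 1(i) its only zero is $y^*$. Larger radii weakly raise $\psi$ on positive steps and weakly lower it on negative steps. They therefore weakly raise $U-P$, and with it $y^*$. Also, $P(0)=0\le U(0)$, so $y^*\ge0$.

**Step 2: the best reply above $y^*$ weakly increases with the radii.** On $[y,\infty)$, the function $V(x,y)+x^2$ is concave in $x$. The right derivative of $V$ in $x$ is $2(g(x-y)-x)$, where $g(\delta)=\sum_j\nu_j\mathbf 1\{\delta<\eta_j\}$. The unique maximizer on this half-line is thus

$$x_+=\min\{x\ge y:\ x\ge g(x-y)\}.$$

This set shrinks when $y$ or the radii increase, so the claim follows from Step 1.

**Step 3: $x_+\le2y^*$.** Write $y=y^*$. The concavity in Step 2 and the optimality of $x_+$ give

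$$0=V(y,y)\le V(x_+,y)-(x_+-y)^2.$$

Also $V(x_+,y)=U(y)=P(y)\le y^2$, because $\psi\le0$ on negative steps. Hence $(x_+,y)$ belongs to the convex set

$$T=\{(x,y):0\le y\le x\le\min\{2y,d\}\}.$$

**Step 4: $L$ is monotone on $T$.** Write $L=F+R(x-y)$, where $F$ collects the first two terms of (2). On $T$,

$$F_x=x\Big(1-\frac{x^2-y^2}\phi\Big)\ge0,\qquad F_y=y\Big(1+\frac{x^2-y^2}\phi\Big)\ge y.$$

The one-sided derivatives of $R$ at $x-y$ lie in $[0,(x-y)/2]$, which is contained in $[0,y]$. Along a segment in $T$ with direction $(a,b)\ge0$, the right derivative of $L$ is therefore at least $yb-yb=0$. So $L$ is nondecreasing on $T$ in the coordinatewise order. It is also nondecreasing in the radii. By Steps 1–3, $L(x_+,y^*)$ is weakly lower under the first law.

**Step 5: $L^*=L(x_+,y^*)$.** Again write $y=y^*$. Step 4 gives $L(x_+,y)\ge L(y,y)=y^2$. Any other best reply lies in $[0,y]$, because $\psi$ is nondecreasing and so $V(\cdot,y)$ strictly increases on $(-\infty,0]$. For such a reply, $(y-x)^2\le y^2-x^2$, and hence

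$$L(x,y)\le\frac{x^2+y^2}2+\frac{(y-x)^2}4\le y^2.\qquad∎$$

**Proof of Proposition 5.** For (i), reflect the policy line if necessary so that all biases are positive. Then apply Lemma A.2 with $\nu_j=\pi_jd_j$.

For sufficiency in (ii), all radii are equal, so $\psi(\delta)=2m[\delta]_{\eta_1}$. Reflect so that $m\ge0$, and apply Lemma A.2 with $\nu_1=m$ and all other $\nu_j=0$.

For necessity, suppose that the market is two-sided and the $e_j$ are not all equal. Then some opposed pair has different values, say $d_1>0>d_2$ and $e_1\ne e_2$. Let $\pi^0$ be the balanced probability vector supported on this pair. Let $\pi^1$ be a balanced vector with full support, which exists because both signs occur.

For small $\varepsilon>0$, the vector $(1-\varepsilon)\pi^0+\varepsilon\pi^1$ is balanced and has full support. Its net weight at $e_1$ is close to $\pi_1^0d_1\neq0$, so the market is not mirrored. By Proposition 4(i), the schedule is not safe. ∎

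**Proof of Proposition 6.** Compute $e_j$ and $\Psi$ for the schedule $w=(1,\dots,1)$. A law is then feasible if and only if $\eta_j\ge e_j/\sqrt K$ for all $j$.

(i) Optimality follows from Proposition 5(i). With positive biases, $\kappa_-=0$ and $\kappa_+=\rho=\frac12\sum_j\pi_j\sqrt{\xi_j}$. Proposition 2(i) gives the limit. Negative biases are symmetric.

(ii) Inverse-square laws with a large enough common radius are feasible. Under any of them $\psi\equiv0$, so $x=y=0$.

(iii) For the lower bound, take any feasible law and any equilibrium outcome. If $|x-y|<\min_j\eta_j$, the challenger's first-order condition gives $x=m$. Otherwise, $|x-y|\ge\underline e/\sqrt K$. By (3),

$$L\ge\min\Big\{\frac{7m^2}{16},\ \frac{\underline e^2}{5K}\Big\}.$$

For the upper bound, assume by symmetry that $m>0$. Use the law (5) with $\eta=\bar e/\sqrt K$, which is feasible. The function $\psi$ rises to $2m\eta$ at $\eta$. It then falls to

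$$2\eta(\mu_+-\lambda\mu_-)=-2m\eta$$

at $\lambda\eta$, and is constant afterwards. Treating this law as a schedule at stringency one, Proposition 2(ii) gives $L^*\le5\lambda^2\bar e^2/(4K)$.

(iv) By Proposition 2(i), the conclusion holds unless $\kappa_+=\kappa_-$. Nonzero extrema of $\Psi$ on $[0,\infty)$ are attained at points $e_i$. Hence $\kappa_+=\kappa_-$ implies $\Psi(e_i)+\Psi(e_l)=0$ for some $i$ and $l$, which also holds trivially when $\Psi\equiv0$. That is,

$$\sum_j\pi_jd_j\big(\min\{e_i,e_j\}+\min\{e_l,e_j\}\big)=0.$$

These are finitely many homogeneous linear equations in $\pi$, each with nonzero coefficients. ∎

**Proof of Corollary 2.** Combine Propositions 1(iii) and 4(i). ∎

## B Supplementary Appendix

### B.1 Simultaneous Policy-making

**Proposition B.1.** *Let platforms be chosen simultaneously in a balanced market that is not mirrored. For $k<k^*$, the unique equilibrium is $(0,0)$. For $k>k^*$, an equilibrium in mixed strategies exists, and every equilibrium has a positive expected loss.*

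*Proof.* The payoff $V$ is continuous on a compact square and satisfies $V(x,y)=-V(y,x)$. By the minimax theorem, optimal mixed strategies exist and the value is zero.

If $k<k^*$, then $V(x,0)<0$ for all $x\neq0$. The point mass at $0$ is therefore the only strategy that guarantees zero. If $k>k^*$, then $B(0)>0$, so $(0,0)$ is not an equilibrium. Every other strategy profile has a positive expected loss by (3). ∎

### B.2 Several Issues

Return to sequential proposals. Let the biases be nonzero vectors in $\mathbb R^h$ with $h\ge2$. Let policies lie in the ball of radius $d=\max_j\|d_j\|$, and let policy losses be squared Euclidean distances.

**Proposition B.2.** *Suppose that $\sum_j\pi_jd_j=0$ and that $d_1$ is collinear with no other $d_j$. Under every schedule, the voter obtains her first best in every equilibrium when $k$ is small, and strictly less in every equilibrium when $k$ is large.*

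*Proof.* The proof of Lemma 1 applies with norms in place of absolute values. It gives

$$V=\|y\|^2-\|x\|^2+\psi(x-y),\qquad\psi(\delta)=\sum_j\pi_j[2d_j\cdot\delta]_{s_j},$$

together with $L\ge\frac7{16}(\|x\|^2+\|y\|^2)$ and $L(0,0)=0$. Equilibria exist by continuity and compactness.

Balance and the inequality $\max\{z-s,0\}\le z^2/(4s)$ imply

$$|\psi(\delta)|\le\sum_j\pi_j\max\{2|d_j\cdot\delta|-s_j,\,0\}\le\|\delta\|^2\sum_j\frac{\pi_j\|d_j\|^2}{s_j}.$$

For small $k$ the last sum is below one, so $V(x,0)<0$ for all $x\neq0$. Since $\psi$ vanishes near the origin, any $y\ne0$ has $V((1-\varepsilon)y,y)>0$ for small $\varepsilon>0$. The only equilibrium outcome is therefore $(0,0)$.

Now let $\Psi$ be the function $\psi$ at $k=1$. The hyperplane $2d_1\cdot u=s_1$ is parallel to none of the hyperplanes $2d_j\cdot u=\pm s_j$ with $j\ne1$, so it contains a point that lies on none of them. At that point exactly one summand of $\Psi$ is not differentiable. Hence $\Psi\not\equiv0$, and by oddness $\Psi(u)>0$ for some $u$.

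For large $k$, the policy $\sigma u$ is feasible and

$$V(\sigma u,0)=\sigma\Psi(u)-\sigma^2\|u\|^2>0.$$

Thus $(0,0)$ is not an equilibrium outcome, and the loss is positive in every equilibrium. ∎
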